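# What Semi-Simplicial Networks See in a Random Connectome, and When They Can Decode It

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-simplicial neural networks (SSNs) decode stimuli from simulated brain activity far better than graph networks do. Weisfeiler–Leman theory cannot explain such a gap on typical inputs, because color refinement already identifies almost every graph. We develop an average-case theory for fixed-size networks with polynomial layers, arbitrary weights and random node features. Our main theorem determines exactly which motif statistics of a dense random digraph a two-dimensional SSN can estimate. The answer is strictly larger than the chordal patterns that it counts by design, and strictly smaller than treewidth two. In particular, a signed motif count can be estimated if and only if the motif is outerplanar. From this we obtain the optimal error, and a sharp threshold, for decoding a stimulus from the complex of active neurons. The trial-to-trial overlap required is $0.338$ for graph networks, $0.177$ for directed graph networks, between $0.106$ and $0.134$ for undirected two-dimensional networks, and between $0.011$ and $0.021$ for two-dimensional SSNs. In dimension $N$ it is $2^{-N+O(\log N)}$ without direction and $4^{-N+O(\log N)}$ with it. Direction is thus worth a doubling of dimension.

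## 1 Introduction

Neurotopology describes the response of a circuit by the directed flag complex of its active neurons, and tries to recover the stimulus from invariants of that complex (Reimann et al., 2017; Conceição et al., 2022). Lecha et al. (2026) replaced hand-picked invariants by SSNs, which pass messages along the face maps of the complex. On a simulated cortical circuit, their two-dimensional SSNs clearly outperform graph neural networks (GNNs), directed GNNs (Dir-GNNs; Rossi et al., 2023) and message-passing simplicial networks (MPSNNs; Bodnar et al., 2021a).

Their theory exhibits pairs of inputs that only SSNs separate, and six invariants that SSNs compute. Such pairs are exceptional: the weakest of these models already separates almost all graphs (Babai et al., 1980). Decoding also asks for more than separation, since two responses to one stimulus are different complexes that must receive the same label. This leaves two questions. Which statistics of a typical connectome can an SSN extract? And how much variability between trials can it tolerate?

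**Contribution.** We answer both questions exactly in dimensions one and two, for dense random connectomes, and we find the order of the threshold in high dimension.

***C1.*** We identify what a two-dimensional SSN can estimate. It is the span of statistics indexed by the patterns obtained by gluing cycles along vertices and edges, with arbitrary directions (Theorem 2). Although the network has only triangles as 2-cells, it sees every cycle. The limitation comes from a general theorem on pattern classes that need not be minor-closed (Theorem 1).

***C2.*** We compute the optimal decoding error of GNNs, Dir-GNNs, and two-dimensional MPSNNs and SSNs. Each has a sharp threshold, and the four thresholds are strictly ordered (Theorem 4).

***C3.*** We show that an undirected network needs dimension $2N-O(\log N)$ to match the noise tolerance of an SSN of dimension $N$ (Theorem 5).

Appendix A states the limits of these results, and Appendix B discusses earlier work.

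## 2 Preliminaries

**Random Graphs.** Fix $p\in(0,1)$. In the *directed case*, each ordered pair of distinct vertices is an arc independently with probability $p$. In the *undirected case* the same holds for unordered pairs, and "arc" means "edge". Forgetting directions turns the first case into the second, with density $1-(1-p)^2$. We treat the two cases together. For the adjacency matrix $A$, write
$$x_{uv}=A_{uv}/p=1+\lambda f_{uv}\quad(u\neq v),\qquad x_{uu}=0,\qquad \lambda=\sqrt{(1-p)/p}.$$
The $f_{uv}$ have mean zero and variance one. The $n$ vertices are split uniformly at random into $J$ *color* classes, whose sizes $n_1,\dots,n_J$ differ by at most one. Colors serve as random node features.

**Networks.** An SSN of dimension $N$ acts on the simplices of dimension at most $N$ of the directed flag complex. These are tuples $(v_0,\dots,v_m)$ with an arc $v_i\to v_j$ whenever $i<j$, and the face map $d_i$ omits $v_i$. Vertices start with their one-hot color, and other simplices with a constant. A layer computes
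$$h^{l+1}(\sigma)=\phi^l_{\dim\sigma}\Big(h^l(\sigma),\ \big(h^l(d_i\sigma)\big)_i,\ \Big(\sum_{d_i\tau=\sigma}h^l(\tau)\Big)_i,\ \Big(\sum_{\dim\tau=m}h^l(\tau)\Big)_m\Big),\tag{1}$$
where the $\phi$ are polynomial maps. Sums over the boundary, coboundary, lower and upper relations of Lecha et al. (2026) are composites of these operations. The final global sums enter a *head*, a circuit of polynomial and ReLU gates with one real output.

An MPSNN is the same construction on the clique complex of an undirected graph, with one sum over facets and one over cofacets. For $N=1$ the two models are Dir-GNNs and GNNs. An *architecture* fixes $N$, $J$, the depth, the widths, the degrees and the circuit of the head. It stays fixed as $n\to\infty$. The weights are arbitrary reals and may depend on $n$.

**Patterns.** A *pattern* is a finite digraph (a graph, in the undirected case) without loops or repeated arcs. Opposite arcs are allowed. Adjacency, connectivity, treewidth, pathwidth and outerplanarity refer to the underlying simple graph. Patterns may be colored, and maps out of a colored pattern must preserve colors. Put
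$$\hom(H)=\sum_{\varphi}\prod_{e\in E(H)}x_{\varphi(e)},$$
the sum running over maps of $V(H)$ to the vertices of the graph. A pattern is *$N$-stacked* if it is chordal, has no clique on more than $N+1$ vertices and, in the directed case, has no directed cycle. Networks of dimension $N$ compute homomorphism counts of $N$-stacked patterns (Lemma 1).

**Signed Counts.** For a pattern $F$ with $k$ vertices, none isolated, define
$$Z_F=n^{-k/2}\sum_{\varphi\text{ injective}}\ \prod_{e\in E(F)}f_{\varphi(e)},\qquad \Psi_F=\sum_{F'}\lambda^{|E(F')|}Z_{F'},$$
where $F'$ runs over the connected spanning subpatterns of $F$. For connected $F$, the signed counts $Z_F$ are asymptotically independent Gaussians. They are the basic fluctuations from which all subgraph counts are built.

Let $\mathcal G_k$ be the span of the $Z_F$ for connected uncolored $F$ with $k\ge2$ vertices, with the limiting covariance as inner product. Let $\mathcal G=\bigoplus_k\mathcal G_k$. The $\Psi_F$ form a second basis, by triangularity in the number of arcs. For a class $\mathcal F$, let $\mathcal G(\mathcal F)$ be the span of the $\Psi_F$ with $F\in\mathcal F$ connected.

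**Visibility.** An element $U\in\mathcal G$ is *visible in dimension $N$* if, for every $\eta>0$ and all large $J$, some architecture of dimension $N$ has weights for which its output $O$ satisfies $\limsup_n\Pr(|O-U|>\eta)<\eta$. The visible elements form a vector space.

## 3 What Semi-Simplicial Networks See

**Folds.** To *fold* a pattern, choose a vertex $b$ and two distinct neighbors $a,c$. Delete $b$, identify $a$ with $c$, and discard loops and repeated arcs.

Folds matter because $\frac1n\sum_b f_{ba}f_{bc}$ is close to $1$ when $a=c$ and close to $0$ otherwise. A vertex $b$ can therefore certify that two distant vertices of a pattern coincide. For example, cut a cycle open at one vertex and join a hub $b$ to the resulting path. This gives a fan of triangles, which a two-dimensional network can count, and folding the fan at its hub restores the cycle. The first theorem says that folding is the only way to escape a class of patterns.

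**Theorem 1.** *Let $\mathcal F$ be a class of patterns that contains the $N$-stacked patterns and is closed under disjoint unions, vertex deletions and folds. Then every element of $\mathcal G$ that is visible in dimension $N$ lies in $\mathcal G(\mathcal F)$.*

Since weights are unrestricted, a network may cancel any number of leading terms and magnify what remains. The proof accounts for all such cancellations through an exact factorization.

**Dimension Two.** Call a pattern *polygonal* if it has treewidth at most two and no two non-adjacent vertices are joined by three internally disjoint paths. Such patterns are built by gluing cycles and edges along vertices and edges (Lemma 7). Any directions are allowed, including opposite arcs.

**Theorem 2.** *For SSNs in the directed case, and for MPSNNs in the undirected case:*

*(a) In dimension one, the visible space is spanned by the signed counts of trees, without opposite arcs.*

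*(b) In dimension two, the visible space has the basis $\{\Psi_F: F\text{ connected and polygonal}\}$.*

**Corollary 1.** *For a connected pattern $F$, the signed count $Z_F$ is visible in dimension two if and only if $F$ is outerplanar.*

Directed cycles of every length and reciprocal pairs are therefore visible, although none of them is stacked. This is an average-case effect: on a triangle-free input, an SSN is only a Dir-GNN.

Some motifs are partly visible. In the undirected case $Z_{K_{2,3}}+\lambda Z_{K_{1,1,3}}$ is visible, but neither summand is. So the visible space is not spanned by signed counts at all.

**Higher Dimensions.** In general we bound the visible space from both sides.

**Theorem 3.** *Let $F$ be a connected pattern. If $F$ has treewidth greater than $N$, then $Z_F$ is not visible in dimension $N$. If $N\geq4$ and $F$ has pathwidth at most $N-2$, then $Z_F$ is visible in dimension $N$.*

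Theorem 1 is proved in Appendix D, and the other three statements in Appendix E.

## 4 Decoding Brain Activity

**Brain Activity Model.** For each $n$, the connectome $G$ is a random digraph, as in Section 2, on a finite set of neurons. There are two equally likely stimuli. A *trial* of stimulus $s$ activates a set $X$ of $n$ neurons, drawn from a law $\pi_s$ independently of $G$. For independent trials $X,X'$ we assume that, in probability,
$$\frac{|X\cap X'|}{n}\to\begin{cases}r&\text{for the same stimulus,}\\ r_0&\text{for different stimuli,}\end{cases}\qquad 0\le r_0<r<1.$$
We call $r$ the *reliability*. For example, each stimulus may have its own assembly of about $n/r$ neurons, of which a trial activates a uniformly random $n$.

The network receives the functional complex, that is, the flag complex of $G[X]$, with fresh colors and no neuron labels. MPSNNs and GNNs receive it with directions forgotten before cliques are formed. The sign of the output is the decision. Weights may depend arbitrarily on $G,\pi_1,\pi_2$, which models unlimited training. For a family of networks, define
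$$\operatorname{err}=\inf_{\text{architectures}}\ \limsup_{n\to\infty}\ \mathbb E_G\min_{\text{weights}}\Pr(\text{wrong decision}\mid G).$$

**The Optimal Error.** For a sequence of nonnegative integers $t=(t_k)_{k\ge2}$, put
$$\mathcal E(t)=\Pr\big(g>\tfrac12\sqrt\Lambda\big),\qquad \Lambda=\sum_{k\ge2}\frac{2(r^k-r_0^k)}{1-r^k}\,\chi^2_{t_k},$$
where the standard normal $g$ and the chi-square variables are independent. The series is almost surely finite if $\sum_kt_kr^k<\infty$, and almost surely infinite otherwise. Hence $\mathcal E(t)=0$ exactly when $\sum_kt_kr^k=\infty$.

**Theorem 4.** *For each family in Table 1, let $t_k$ be the number of isomorphism classes of the listed patterns with $k$ vertices. Then $\operatorname{err}=\mathcal E(t)$. In particular, if $r^*$ is the radius of convergence of $\sum_kt_kz^k$, then $\operatorname{err}>0$ for $r<r^*$ and $\operatorname{err}=0$ for $r>r^*$.*

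| Model | Patterns | Threshold $r^*$ |
|---|---|---|
| GNN | trees | $0.3383\ldots$ |
| Dir-GNN | oriented trees | $0.1771\ldots$ |
| MPSNN, dimension 2 | connected polygonal graphs | in $[0.106,\,0.134]$ |
| SSN, dimension 2 | connected polygonal digraphs | in $[0.011,\,0.021]$ |

*Table 1: Decoding thresholds. They do not depend on $p$ or $r_0$.*

At reliability $r=0.05$, for instance, two-dimensional SSNs of size independent of $n$ reach any prescribed accuracy. The other three families have an error floor that no fixed depth or width removes. As in the experiments of Lecha et al. (2026), GNNs come last and SSNs come first by a wide margin.

**Theorem 5.** *Let $N\ge4$. For MPSNNs of dimension $N$,*
$$r<\frac{2^{-N}}{4N}\ \Rightarrow\ \operatorname{err}>0,\qquad r>16N\,2^{-N}\ \Rightarrow\ \operatorname{err}=0.$$
*For SSNs of dimension $N$,*
$$r<\frac{4^{-N}}{4N}\ \Rightarrow\ \operatorname{err}>0,\qquad r>43N\,4^{-N}\ \Rightarrow\ \operatorname{err}=0.$$

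The exponential advantage of direction comes from folding. An $N$-stacked graph with $k$ vertices has at most $(N+1)^k$ acyclic orientations. Counting only the patterns that an SSN computes by design would therefore predict a gain that is merely polynomial in $N$.

**Smooth Activations.** The error floors also apply to mean aggregation with smooth nonlinearities.

**Proposition 1.** *Replace the sums in (1) by means. Let the $\phi$ range over a family of $C^\infty$ maps whose derivatives of each order are uniformly bounded on compact sets. Suppose that, for a constant $C$, the head is $n^C$-Lipschitz and outputs of absolute value below $n^{-C}$ count as errors. Then the lower bounds on $\operatorname{err}$ in Theorems 4 and 5 remain valid.*

The statements of this section are proved in Appendix F.

## 5 Conclusion

On a random connectome, the power of a simplicial network is governed by the patterns it reaches through folds. In dimension two these are exactly the polygonal patterns, and their number determines how unreliable a neural code may be before decoding fails. Direction and higher-order structure each lower the threshold, and together they lower it by much more than either does alone.

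## A Limitations & Future Directions

We do not determine the visible space exactly for $N\ge3$. The positive results use random colors. The negative results concern architectures of fixed size. They do not cover ReLU units inside the message-passing layers, or sizes that grow with $n$.

The model is idealized. The density is constant, the responses are independent of the wiring, and only active neurons are observed. The last assumption follows the neurotopological pipeline, whereas the activity complexes of Lecha et al. (2026) also retain silent neurons. Table 1 is a theorem about this model and does not predict their accuracies.

## B Related Works

**Worst-Case Expressivity.** Homomorphism counts measure the power of Weisfeiler–Leman tests and of GNNs (Dvořák, 2010; Dell et al., 2018; Zhang et al., 2024), and Lemma 1 is an argument of this standard kind. Eitan et al. (2025) and Akbari et al. (2026) study the worst-case power of topological networks. Cell complex networks obtain cycles by adding them as cells (Bodnar et al., 2021b). Random node features are due to, among others, Abboud et al. (2021).

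**Random Inputs.** The Gaussian limit of signed counts is due to Janson (1994). Montanari and Wein (2022) and Jones and Pesenti (2024) show that first-order iterations on random matrices are governed by trees, and Theorem 2(a) is an analogue of their results. Adam-Day et al. (2024) show that many GNNs are asymptotically constant on random graphs; we study the fluctuations around that constant. Dan (2026) proves limits on two-sample tests that use tree counts.

**Correlated Graphs.** The closest work on the statistical side is that of Mao et al. (2021), following Barak et al. (2019). They detect edge correlation between two random graphs by counting signed trees, above Otter's constant. The principle that the number of unlabeled patterns competes with a correlation decaying in pattern size is theirs. The positive half of the first row of Table 1 is its counterpart for vertex noise.

**Techniques.** The relays of Appendix E combine the trace estimator of Hutchinson (1989) with color coding (Alon et al., 1995). The factorization in Appendix D is modeled on the subtraction of counterterms in renormalization, and its last step is Mayer's connected-graph expansion.

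## C Preliminaries

Norms are $L^2$ norms. Implied constants may depend on $p$, the patterns and $J$, except in bounds written in terms of $J$.

**Lemma 1.** *(a) For each architecture of dimension $N$ there is $D$ such that, for all weights, every input of the head is a linear combination of counts $\hom(H)$ of colored $N$-stacked patterns with at most $D$ vertices.*

*(b) If $H$ is $N$-stacked and adjacent vertices of $H$ have different colors, then some architecture of dimension $N$ computes $\hom(H)$.*

*Proof.* (a) By induction on layers, each feature $h(\sigma)$ is a linear combination of counts of maps from an $N$-stacked pattern that send a distinguished clique, the root, onto $\sigma$. A product glues patterns along their roots. Reading a face extends the root by a new vertex. A sum over cofaces removes a vertex from the root, and a global sum empties the root. Gluing along cliques preserves the class, because a chordal pattern without opposite arcs is acyclic once its triangles are transitive.

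(b) Sum out the vertices of $H$ in a perfect elimination order. When $v$ is eliminated, its remaining neighbors form a clique $S$, and every factor involving $v$ is a function on a face of $S\cup\{v\}$. Pull these factors back along face maps, multiply them, and sum over the cofaces of $S$ at the position of $v$. If $S$ is empty, use a global sum. In an MPSNN, the colors on a clique are distinct. So faces and cofaces can be selected by indicators of color sets, which are polynomial features. ∎

**Lemma 2** (cf. Janson, 1994). *Consider finitely many independently colored trials. Suppose that trials $t\ne t'$ have limiting overlap $\rho_{tt'}$. Put $\omega_{tt'}(i,j)=\rho_{tt'}/J^2$ and $\omega_{tt}(i,j)=\delta_{ij}/J$. The signed counts of connected colored patterns converge jointly in law to a centered Gaussian family. The covariance of $(F,c)$ in trial $t$ with $(F',c')$ in trial $t'$ is*
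$$\sum_{\theta:F\cong F'}\ \prod_{a\in V(F)}\omega_{tt'}\big(c(a),c'(\theta a)\big).$$

*Proof.* Condition on the trials and their colors. The normalized sizes of intersections of color classes converge in probability to $\omega$. Expand a mixed moment as a sum over placements of the patterns. A nonzero term uses each arc at least twice, and hence each vertex at least twice. Only terms using each vertex exactly twice survive the normalization. In such a term, two placed patterns that share a vertex share all arcs at that vertex, so by connectivity they coincide. The limit is therefore the sum over pairings that gives the Gaussian moment. ∎

We use three consequences.

1. Within one trial, non-isomorphic colored patterns give independent nondegenerate limits.
2. An orthonormal basis of $\mathcal G_k$ gives independent coordinates, each with covariance $\rho_{tt'}^k$ between trials.
3. The residuals $Z_{F,c}-J^{-k}Z_F$ are asymptotically independent of all uncolored counts and of all other trials.

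Call a subset of $\mathbb R^d$ *$M$-simple* if it is a Boolean combination of at most $M$ sets $\{P\ge0\}$ with $\deg P\le M$.

**Lemma 3.** *If $\nu_n\to\nu$ weakly and $\nu$ has a density, then $\nu_n(S)-\nu(S)\to0$ uniformly over $M$-simple sets $S$.*

*Proof.* Take any sequence $S_n$ of such sets. Discard zero polynomials, and scale the others to have unit coefficient vectors. Along a subsequence, the Boolean formula is constant and the polynomials converge to nonzero limits, which define a set $S$. The zero sets of the limits form a closed $\nu$-null set. On each compact set avoiding it, $S_n$ eventually agrees with $S$. Hence both $\nu_n(S_n)$ and $\nu(S_n)$ tend to $\nu(S)$. ∎

## D Folds Are the Only Escape

Fix the coloring of the graph. The aim of this appendix is the following normal form.

**Proposition 2.** *Let $\mathcal F$ be closed under disjoint unions, vertex deletions and folds, and fix $D$. There are statistics $Y_F$, indexed by the connected colored members of $\mathcal F$ with $2$ to $D$ vertices, such that $\|Y_F-\Psi_F\|=O(n^{-1/2})$. For large $n$, every $\hom(H)$ with $H\in\mathcal F$ colored and $|V(H)|\le D$ is a polynomial of degree at most $D$ in the $Y_F$.*

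### D.1 Wick Expansion

In this appendix a *multipattern* is a colored pattern in which loops and repeated arcs are allowed, but isolated vertices are not. Its *simplification* discards loops and repetitions.

We use Wick products of bounded random variables (Avram and Taqqu, 1987). The product $:\!\prod_e y_e\!:$ is the coefficient of $\prod_e t_e$ in $\exp(\sum t_ey_e)/\mathbb E\exp(\sum t_ey_e)$. A nonempty Wick product has mean zero, Wick products factor over independent groups of variables, and $:\!y\!:\ =y-\mathbb Ey$. Moreover,
$$\prod_ey_e=\sum_{\mathcal P}\ \prod_{B\in\mathcal P}\kappa(y_e:e\in B)\ :\!\prod_{e\notin\bigcup\mathcal P}y_e\!:\tag{2}$$
where $\mathcal P$ runs over families of disjoint nonempty index sets, and $\kappa$ is the joint cumulant.

Let $W(F)=\sum_\varphi:\!\prod_ex_{\varphi(e)}\!:$, the sum running over all color-preserving maps. In $\mathbb E\,W(F)^2$, two maps contribute only if they use the same set of arcs, and hence have the same image. So for a multipattern with $k$ vertices,
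$$\|W(F)\|=O(n^{k/2}).\tag{3}$$
The same count shows that non-injective maps contribute norm $O(n^{(k-1)/2})$. Thus, for a pattern,
$$n^{-k/2}W(F)=\lambda^{|E(F)|}Z_F+O(n^{-1/2}).\tag{4}$$

The cumulant of $(x_{\varphi(e)})_{e\in B}$ is a constant $\kappa_{|B|}$ if all $\varphi(e)$ are the same non-loop arc, and is zero otherwise. Here $\kappa_1=1$. The indicator of this event is
$$\mathbf 1[\text{tails coincide and heads coincide}]-\mathbf 1[\text{all endpoints coincide}].$$
In the undirected case, fix reference orientations and sum this expression over the ways to reverse the edges of $B$ other than the first.

Accordingly, a *block* is a nonempty set $B$ of arcs, with such a choice of reversals in the undirected case, that is declared ordinary or collapsed.

- An *ordinary* block identifies its tails, identifies its heads, and has weight $\kappa_{|B|}$.
- A *collapsed* block identifies all its endpoints and has weight $-\kappa_{|B|}$.

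A *scheme* $\mathcal P$ on a multipattern $H$ is a set of blocks with disjoint arc sets that never identifies vertices of different colors. Its identifications partition $V(H)$ into *classes*. Let $m(\mathcal P)$ be $|V(H)|$ minus the number of classes. A class is *lost* if all its incident arcs lie in blocks, and *surviving* otherwise. Write $L(\mathcal P)$ for the set of lost classes.

Let $H/\mathcal P$ be the multipattern on the surviving classes, with the arcs that lie in no block. Let $w(\mathcal P)$ be the product of the block weights and of one factor $n_j$ for each lost class of color $j$. Summing (2) over $\varphi$ gives
$$\hom(H)=\sum_{\mathcal P}w(\mathcal P)\,W(H/\mathcal P).\tag{5}$$
By (3), the term of $\mathcal P$ has norm
$$O\big(n^{(|V(H)|+|L(\mathcal P)|-m(\mathcal P))/2}\big).\tag{6}$$

If $\mathcal Q\subseteq\mathcal P$, then $\mathcal P\setminus\mathcal Q$ is a scheme on $H/\mathcal Q$. Conversely, a scheme $\mathcal Q$ on $H$ and a scheme on $H/\mathcal Q$ combine to a scheme on $H$. Under this correspondence quotients compose, weights multiply and the numbers $m$ add.

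### D.2 Factorization

For $S\subseteq L(\mathcal P)$, let $\mathcal P_S$ be the set of blocks incident with a class in $S$, and put
$$\gamma(S)=|S|-m(\mathcal P_S).$$
For a lost class $C$, let $I_C$ be the set of vertex pairs identified by a single block incident with $C$. Then $m(\mathcal P_S)$ is the rank of $\bigcup_{C\in S}I_C$ in the graphic matroid on $V(H)$. So $\gamma$ is supermodular.

Call a scheme *heavy* if each of its blocks is incident with a lost class and $\gamma$ attains its maximum at the set of all lost classes. Call it *light* if $\gamma(S)<0$ for every nonempty set $S$ of lost classes.

**Lemma 4.** *Every scheme $\mathcal P$ has a unique subset $\mathcal Q$ such that $\mathcal Q$ is heavy on $H$ and $\mathcal P\setminus\mathcal Q$ is light on $H/\mathcal Q$.*

*Proof.* Suppose each block of $\mathcal Q\subseteq\mathcal P$ is incident with a class in $L=L(\mathcal Q)$. Then $L\subseteq L(\mathcal P)$ and $\mathcal Q=\mathcal P_L$. The lost classes of $\mathcal P\setminus\mathcal Q$ correspond to $L(\mathcal P)\setminus L$, and its function is $S\mapsto\gamma(L\cup S)-\gamma(L)$. The two requirements therefore read
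$$\gamma(S)\le\gamma(L)\ \text{ for }S\subseteq L,\qquad\gamma(S)<\gamma(L)\ \text{ for }S\supsetneq L.\tag{7}$$

The maximizers of a supermodular function are closed under union, so there is a largest one, $L^*$. It satisfies (7). Also $L(\mathcal P_{L^*})=L^*$, since a further lost class could be added to $L^*$ to increase $\gamma$. This proves existence.

If $L$ satisfies (7), then
$$\gamma(L\cup L^*)\ge\gamma(L)+\gamma(L^*)-\gamma(L\cap L^*)\ge\gamma(L^*).$$
Hence $L\subseteq L^*$, and the strict inequality in (7) forces $L=L^*$. ∎

Define
$$R(F)=\sum_{\mathcal R\text{ light}}w(\mathcal R)\,W(F/\mathcal R).$$
Lemma 4 turns (5) into the exact identity
$$\hom(H)=\sum_{\mathcal Q\text{ heavy}}w(\mathcal Q)\,R(H/\mathcal Q).\tag{8}$$

A light scheme has $|L(\mathcal R)|<m(\mathcal R)$ unless both numbers are zero. On a pattern, both are zero exactly when the blocks are ordinary single arcs whose deletion isolates no vertex. So (4) and (6) give, for a pattern $F$ with $k$ vertices, none isolated,
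$$n^{-k/2}R(F)=\sum_{F'}\lambda^{|E(F')|}Z_{F'}+O(n^{-1/2}),\tag{9}$$
where $F'$ runs over the spanning subpatterns without isolated vertices.

### D.3 Heavy Schemes Are Sequences of Folds

We use Rado's theorem in its defect form (Rado, 1942; Perfect, 1969). Given a finite family $(I_C)_{C\in L}$ of subsets of a matroid, the largest independent set whose elements can be assigned to distinct sets $I_C$ containing them has size
$$\min_{S\subseteq L}\Big(\operatorname{rank}\bigcup_{C\in S}I_C+|L\setminus S|\Big).$$

**Lemma 5.** *If $\mathcal Q$ is heavy, then the simplification of $H/\mathcal Q$ arises from that of $H$ by folds and vertex deletions.*

*Proof.* Let $L=L(\mathcal Q)$. Heaviness says that $m(\mathcal Q_S)+|L\setminus S|\ge m(\mathcal Q)$ for all $S\subseteq L$. By Rado's theorem, there is a forest of $m(\mathcal Q)$ identified pairs, each *owned* by a different lost class $C$ and lying in $I_C$. By its size, this forest contains a spanning tree of every class.

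Draw an arrow from each owner to the class that contains its pair. Every class has at most one outgoing arrow, and surviving classes have none. The classes from which a given surviving class can be reached therefore form a tree directed toward it. These trees are disjoint. Delete the vertices of all classes outside them.

Consider an arrow $C\to C'$ in one of the trees, with pair $\{a,c\}\subseteq C'$. The block that identifies $a$ with $c$ is incident with both $C$ and $C'\ne C$. Hence it is ordinary, and each of its arcs joins $C$ to $C'$. In particular, $a$ and $c$ both have a neighbor in $C$.

Process the arrows from the leaves toward the roots. When $C\to C'$ is reached, all forest pairs inside $C$ have been identified, so $C$ is a single vertex. It is adjacent to the current images of $a$ and $c$, which are distinct because the pairs form a forest. Fold at this vertex.

At the end, exactly the surviving classes remain, with all arcs of $H$ between them. These are the arcs outside the blocks, because every block is incident with a lost class. ∎

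### D.4 Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Let $V_k$ be the span of the counts $\hom(H)$ for colored $H\in\mathcal F$ with at most $k$ vertices, including constants.

We first show that $R(H)\in V_k$ for every multipattern $H$ with $k$ vertices whose simplification is in $\mathcal F$. The empty scheme is heavy, so (8) gives
$$R(H)=\hom(H)-\sum_{\mathcal Q\ne\emptyset\text{ heavy}}w(\mathcal Q)R(H/\mathcal Q).$$
The first term is zero if $H$ has a loop. Otherwise it is a multiple of the count of the simplification, because $x^2=x/p$. Each $H/\mathcal Q$ in the sum has fewer vertices, and its simplification is in $\mathcal F$ by Lemma 5. The claim follows by induction on $k$.

Now let $F\in\mathcal F$ be connected with $k$ vertices. For a partition $\pi$ of $V(F)$, let $F_\pi\in\mathcal F$ be the disjoint union of the subpatterns induced on the parts. Put
$$Y_F=n^{-k/2}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,R(F_\pi)\in V_k,$$
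omitting those $\pi$ for which $F_\pi$ has an isolated vertex. Substitute (9). By Möbius inversion on the partition lattice, the terms with $F'$ disconnected cancel, and each connected $F'$ appears once. Thus $Y_F=\Psi_F+O(n^{-1/2})$.

Consider the monomials $\prod_iY_{F_i}$ with $\sum_i|V(F_i)|\le D$. They lie in $V_D$, since a product of counts is the count of a disjoint union. They are in bijection with the isomorphism classes of colored members of $\mathcal F$ that have at most $D$ vertices, none isolated. The counts of those members span $V_D$.

By Lemma 2 and triangularity, the vector $Y=(Y_F)$ converges to a nondegenerate Gaussian. So the monomials are linearly independent for large $n$: otherwise, normalized linear relations would converge along a subsequence to a polynomial identity satisfied by this Gaussian. They therefore form a basis of $V_D$. ∎

*Proof of Theorem 1.* Write $U=U'+U''$, where $U'\in\mathcal G(\mathcal F)$ and $U''\neq0$ is orthogonal to $\mathcal G(\mathcal F)$. Fix any architecture, and take $D$ large enough for Lemma 1 and for $U$.

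By Proposition 2, the output is a function $O(Y)$. Up to an error tending to zero in probability, $U'$ is a linear function $\ell(Y)$. By Lemma 2, $(Y,U'')$ converges to a nondegenerate Gaussian in which $U''$ is independent of $Y$.

The event $|O(Y)-\ell(Y)-U''|\le2\eta$ is $M$-simple in $(Y,U'')$, with $M$ independent of $n$ and the weights. By Lemma 3, the limit superior of its probability is at most $4\eta/\sqrt{2\pi\|U''\|^2}$. This bound does not depend on the architecture and tends to zero with $\eta$. So $U$ is not visible. ∎

## E Seeing Beyond Stacked Patterns

### E.1 Relays

Let $F$ be a connected pattern with $k\geq 2$ vertices. Declare some arcs *centered*, so that they form a connected spanning subpattern, and call the others *plain*. Put
$$\Phi_F=n^{-k/2}\sum_{\varphi\text{ injective}}\ \prod_{e\text{ centered}}f_{\varphi(e)}\prod_{e\text{ plain}}x_{\varphi(e)}.$$
Expanding $x=1+\lambda f$ shows that $\Phi_F\in\mathcal G_k$. Its unique term with the most arcs is a nonzero multiple of $Z_F$.

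An *$N$-layout* of $F$ is a pattern $F^*$, whose vertices are *copies* of vertices of $F$ and *relays*, with the following properties.

- **(L1)** Each arc $(u,v)$ of $F$ is represented by exactly one arc from a copy of $u$ to a copy of $v$. There are no other arcs between copies.
- **(L2)** Each relay has two *signal* arcs, pointing to two copies of one vertex. Viewed as links between those copies, the relays form a tree on the copies of each vertex.
- **(L3)** Apart from the ends of its signal arcs, no two neighbors of a relay are copies of the same vertex.
- **(L4)** Deleting any set of signal arcs and centered arcs from $F^*$ leaves an $N$-stacked pattern.

**Lemma 6.** *If $F$ has an $N$-layout, then $\Phi_F$ is visible in dimension $N$.*

*Proof.* Let $q$ be the number of relays, so that there are $k+q$ copies. Define
$$T=n^{-k/2-q}\sum_\varphi\ \prod_{e\text{ signal or centered}}f_{\varphi(e)}\prod_{\text{other }e}x_{\varphi(e)}.$$
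The sum runs over the maps of $V(F^*)$ under which two vertices receive the same color exactly when they are copies of the same vertex. Expand $f=(x-1)/\lambda$. By (L4) and Lemma 1(b), a network of dimension $N$ computes $T$. We show that $\limsup_n\|T-\Phi_F\|=O(J^{-1/2})$.

Only copies of one vertex can have equal images. Group the maps by the resulting partition of the copies, say into $j\ge k$ classes. By (L1) and (L3), each arc variable occurs at most once in the product. The one exception is that the two signal arcs of a relay coincide when their ends lie in the same class.

Expand the product in the orthonormal monomials in the $f_{uv}$. Say that a monomial *covers* a vertex if it contains an arc at the image of that vertex.

Every class is covered by every monomial. If the class contains all copies of a vertex, a centered arc covers it. Otherwise, by (L2), some relay has exactly one signal end in the class, and that signal arc covers it. Likewise, a relay is covered unless its signal ends lie in the same class. Since the links form a forest, the number $i$ of uncovered relays is at most $k+q-j$.

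Fix the partition and the shape of the monomial. There are $O(n^{j+q-i})$ monomials of that shape, each with coefficient $O(n^i)$. Their contribution to $T$ therefore has norm
$$O\big(n^{-k/2-q}\,n^{i+(j+q-i)/2}\big)=O\big(n^{(i+j-k-q)/2}\big)=O(1),$$
with a constant independent of $J$. There are three cases.

- If $j>k$, two covered classes must have the same color. This leaves a fraction $O(1/J)$ of the monomials, so the norm is $O(J^{-1/2})$.
- If $j=k$ and $i<q$, the norm is $O(n^{-1/2})$.
- If $j=k$ and $i=q$, we are averaging over all arcs at relays. This gives the factor one, since $\mathbb Ef^2=\mathbb Ex=1$. The relays can be placed in $(1-O(1/J))n^q$ ways. So we obtain $1-O(1/J)$ times the part of $\Phi_F$ in which all $k$ vertices have different colors.

The remaining part of $\Phi_F$ has norm $O(J^{-1/2})$, again by orthogonality. ∎

### E.2 Dimensions One and Two

**Lemma 7.** *The polygonal patterns include the $2$-stacked patterns, and are closed under disjoint unions, vertex deletions and folds. Every connected polygonal pattern can be built from one vertex by steps of two kinds:*

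*(i) attach a new vertex by one arc;*

*(ii) choose an existing arc, the base, and join its ends by a new path of length at least one, with arbitrary directions.*

*Proof.* In a chordal graph without $K_4$, the treewidth is at most two, and any two non-adjacent vertices are separated by a clique of at most two vertices. So $2$-stacked patterns are polygonal. Closure under disjoint unions and vertex deletions is immediate.

Let $F'$ be the fold of $F$ at $b$, with $a$ and $c$ identified to $z$. Its underlying graph is a minor of that of $F$, so it has treewidth at most two. Suppose that $u$ and $w$ are joined in $F'$ by three internally disjoint paths.

If $z\notin\{u,w\}$, the paths lift to $F$, using $a,b,c$ in place of $z$ where needed. So $u$ and $w$ are adjacent. If $u=z$, the paths lift to paths from $w$ to $\{a,c\}$, and we may assume that at least two end at $a$. A path ending at $c$ can be continued through $b$ to $a$. Thus $w$ is adjacent to $a$ in $F$, and hence to $z$ in $F'$. This proves closure under folds.

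For the last claim, we show by induction that the underlying graph can be built starting from any prescribed vertex or edge. This is clear for a vertex, an edge or a cycle.

Any other connected polygonal graph has a separating vertex or a separating adjacent pair. Indeed, if it is 2-connected, it contains vertices $u,w$ joined by three internally disjoint paths, and these vertices are adjacent. At least two of the paths have interior vertices. Their interiors lie in different components after $u$ and $w$ are removed, since otherwise there is a $K_4$ minor.

Split the graph along the separator. Build the side containing the starting vertex or edge, and then build the other side starting from the separator. Finally, add opposite arcs as paths of length one. ∎

*Proof of Theorem 2.* (a) The $1$-stacked patterns are the forests without opposite arcs, and they are closed under folds. Theorem 1 gives one inclusion. For the other, a tree with all arcs centered is its own $1$-layout.

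(b) By Theorem 1 and Lemma 7, the visible space lies in the stated span. For the converse, fix a construction as in Lemma 7 for each connected polygonal $F$. Declare an arc plain if it is ever used as a base, and centered otherwise. The ends of a base are joined by later arcs, so the centered arcs form a connected spanning subpattern.

Build $F^*$ alongside $F$. In step (i), attach a copy of the new vertex to any copy of its neighbor. In step (ii), let the base be represented between copies $u'$ and $v'$. Represent the new path as a path from $v'$, through new copies of its interior vertices, to a *new* copy $u''$ of $u$. Add a relay $b$ with arcs to $u'$ and to every vertex of this path. The signal arcs are $(b,u')$ and $(b,u'')$.

Properties (L1)–(L3) hold by construction. Step (ii) glues a fan of triangles along the base, and each triangle is transitive because $b$ is its source. So $F^*$ is $2$-stacked.

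Each signal or centered arc lies in at most one triangle of $F^*$. Deleting such an arc preserves chordality. Indeed, it would be the only chord of any new chordless cycle of length at least four, and would then lie in two triangles. Deletions create no triangles, so (L4) follows.

By Lemma 6, every $\Phi_F$ is visible. These elements are linearly independent, by triangularity. For each $k$ they are as many as the $\Psi_F$ in the stated basis, so the two spans agree. ∎

*Proof of Corollary 1.* Inclusion–exclusion gives
$$\lambda^{|E(F)|}Z_F=\sum_{F'}(-1)^{|E(F)|-|E(F')|}\,\Psi_{F'},$$
summed over connected spanning subpatterns. Isomorphic subpatterns have the same sign, so nothing cancels. Hence $Z_F$ is visible exactly when all these $F'$ are polygonal.

A graph is outerplanar exactly when it has no $K_4$ minor and contains no subdivision of $K_{2,3}$. In that case all its subgraphs are polygonal. If $F$ has a $K_4$ minor, then $F$ itself is not polygonal. If $F$ contains a subdivided $K_{2,3}$, deleting any arcs between its two vertices of degree three leaves a connected spanning subpattern that is not polygonal. ∎

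### E.3 Higher Dimensions

*Proof of Theorem 3.* The patterns of treewidth at most $N$ satisfy the hypotheses of Theorem 1. This class is also closed under deleting arcs, so its space $\mathcal G(\mathcal F)$ is spanned by its signed counts. The first claim follows.

For the second, center all arcs, and orient them arbitrarily in the undirected case. Take a path decomposition with bags of at most $N-1$ vertices. Assign each arc to a bag containing its ends, and list the arcs in the order of their bags.

For each arc $e=(u,v)$, create copies $u_e,v_e$ and the arc $(u_e,v_e)$. For each vertex $u$ and each two consecutive arcs $e,e'$ among those incident with $u$, create a relay with signal arcs to $u_e$ and $u_{e'}$. This relay is *alive* on the interval from $e$ to $e'$ in the list, including both ends. Join two relays whenever their intervals meet, directing these arcs by a fixed linear order. Finally, for each $e=(u,v)$, add an arc to $v_e$ from each relay with a signal arc to $u_e$.

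Properties (L1) and (L2) are clear. Property (L3) holds because distinct arcs with the same tail have distinct heads.

The relays alive at $e$ belong to vertices in the bag of $e$. There are at most two for each end of $e$, and at most one for any other vertex. So the relays induce an interval graph with clique number at most $N+1$.

Now delete any set of signal and centered arcs, and add the copies to the relay graph, with $v_e$ before $u_e$. The vertex $v_e$ is joined to at most four relays, all alive at $e$, which form a clique. The vertex $u_e$ is joined to part of the clique formed by $v_e$ and its own relays. The result is chordal, with clique number at most $\max(N+1,5)=N+1$. It is acyclic, as we see by ordering relays before tails and tails before heads. Thus (L4) holds, and Lemma 6 applies. ∎

## F Decoding

**Proposition 3.** *Consider networks of dimension $N$.*

*(a) If $\mathcal F$ is as in Theorem 1 and has $t_k$ connected members with $k$ vertices, up to isomorphism, then $\operatorname{err}\ge\mathcal E(t)$.*

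*(b) If, for each $k$, the space $\mathcal G_k$ contains $t_k$ linearly independent visible elements, then $\operatorname{err}\le\mathcal E(t)$.*

*Proof.* (a) Fix an architecture and take $Y$ from Proposition 2. For any weights, the decision region is an $M$-simple set of values of $Y$, with $M$ depending only on the architecture.

Apply Lemma 2 to finitely many independent trials. In the limit, a trial of stimulus $s$ has the form $\mu^s+\xi$. Here $(\mu^1,\mu^2)$ is Gaussian and common to all trials, while $\xi\sim\mathcal N(0,\Sigma)$ is drawn afresh.

After an invertible linear change of coordinates, there are $t_k$ independent coordinates for each $2\le k\le D$ in which
$$\operatorname{Var}\mu^s=r^k,\qquad\operatorname{Cov}(\mu^1,\mu^2)=r_0^k,\qquad\operatorname{Var}\xi=1-r^k.$$
The remaining coordinates are color residuals. They are independent of these and have $\mu^1=\mu^2=0$. In particular, $\Sigma$ is nonsingular.

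Let $\nu_n^s$ be the conditional law of $Y$ given $G$, under stimulus $s$. For bounded continuous functions $g_i$, the expectation of $\prod_i\int g_i\,d\nu_n^{s_i}$ is an expectation over independent trials. It therefore converges to its Gaussian counterpart. Together with tightness, this shows that the random pair $(\nu_n^1,\nu_n^2)$ converges in law to $\big(\mathcal N(\mu^1,\Sigma),\mathcal N(\mu^2,\Sigma)\big)$.

By Skorokhod's theorem, we may take this convergence to be almost sure. Lemma 3 is uniform over decision regions, so it applies to weights that depend on $G$. With Fatou's lemma, it bounds the limiting error below by the expected Bayes error between the two Gaussians. That error is $\Pr(g>\frac12\sqrt{\Lambda_D})$, where $\Lambda_D$ is their squared Mahalanobis distance. This distance is distributed as the part of $\Lambda$ with $k\le D$. Hence the error is at least $\mathcal E(t)$.

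(b) Fix $D$, and choose orthonormal visible elements $U_i\in\mathcal G_{k_i}$, with $t_k$ of them for each $k\le D$. Let $m_i^s$ be the mean of $U_i$ given $G$, under stimulus $s$. Averages over a growing number of trials approximate $m_i^s$ in $L^2$, uniformly in $n$. So, by Lemma 2, $(m^1,m^2,U)$ converges in law to $(\mu^1,\mu^2,\mu^s+\xi)$. Decide by the sign of
$$\sum_i\frac{m_i^1-m_i^2}{1-r^{k_i}}\Big(U_i-\frac{m_i^1+m_i^2}{2}\Big).$$
The error tends to $\Pr(g>\frac12\sqrt{\Lambda_D})$. Provided there is at least one $U_i$, the limiting score has no atom at zero. Replacing the $U_i$ by sufficiently accurate network estimates therefore changes the error arbitrarily little. Now let $D\to\infty$. ∎

*Proof of Theorem 4.* Proposition 3, Theorem 2 and Lemma 7 give $\operatorname{err}=\mathcal E(t)$. It remains to evaluate the thresholds.

The numbers of unlabeled trees and oriented trees have exponential growth rates $2.9557\ldots$ (Otter, 1948) and $5.6465\ldots$ (OEIS A000238).

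Polygonal graphs contain the outerplanar graphs and are series-parallel. The unlabeled growth rates of these two classes are approximately $7.5036$ (Bodirsky et al., 2007) and $9.3853$ (Drmota et al., 2011). This gives the third row.

A polygonal graph has at most $2k$ edges, and each edge has three directed states. So polygonal digraphs have growth rate at most $9\cdot9.386<85$. Conversely, there are $\binom k2(2k-3)^{k-4}$ labeled 2-trees (Beineke and Pippert, 1969). Each is polygonal and has $2k-3$ edges. Multiplying by $3^{2k-3}$ and dividing by $k!$ gives growth rate at least $18e>48$. This gives the last row. ∎

*Proof of Theorem 5.* Put $\beta=4$ in the directed case and $\beta=2$ in the undirected case.

A graph of treewidth at most $N$ with $k>N$ vertices is a spanning subgraph of an $N$-tree, which has at most $Nk$ edges. An $N$-tree is described by a rooted plane tree with at most $k$ nodes and labels in $\{1,\dots,N\}$. Indeed, each new vertex is attached either to the initial clique or to one of the $N$ cliques of size $N$ created by an earlier vertex. So there are at most $O(1)\cdot(4N\beta^N)^k$ patterns of treewidth at most $N$. Proposition 3(a) gives both positive error bounds.

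Next let $w=N-2$. Consider the patterns on $1,\dots,k$ in which consecutive vertices are adjacent, and vertices differing by more than $w$ are not. They are connected and have pathwidth at most $w$. There are at least $((\beta-1)\beta^{w-1})^{k-w}$ of them.

The labeling of such a pattern is a Hamiltonian path in a graph of maximum degree at most $2w$. So each isomorphism class occurs at most $k(2w)^k$ times. The number of classes therefore has growth rate at least $(\beta-1)\beta^{w-1}/(2w)$. This is at least $4^N/(43N)$ for $\beta=4$, and at least $2^N/(16N)$ for $\beta=2$. Theorem 3 and Proposition 3(b) finish the proof. ∎

*Proof of Proposition 1.* By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. Every simplex of dimension $m<N$ has $(p^{m+1}/J+O(n^{-1/3}))\,n$ cofaces for each color and position of the added vertex. In the undirected case, positions are ignored.

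On this event, each mean is a ratio of normalized sums whose denominator is bounded away from zero. By induction on layers, every feature and every normalized sum is within $O(n^{-1/3})$ of a bounded constant. That constant depends only on the weights and the colors of the simplex.

Replace each update, including its divisions, by its Taylor polynomial of order $M$ at these constants. The right polynomial is selected by color indicators. This gives a polynomial network whose architecture does not depend on $n$ or the weights. Its inputs to the head differ from the original ones by $O(n^{-M/3})$.

For $M>6C$, the output changes by $o(n^{-C})$. So every decision that counted as correct is unchanged, and Proposition 3(a) applies. ∎

## References

Abboud, R., Ceylan, İ. İ., Grohe, M., Lukasiewicz, T. (2021). The surprising power of graph neural networks with random node initialization. *IJCAI*.

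Adam-Day, S., Benedikt, M., Ceylan, İ. İ., Finkelshtein, B. (2024). Almost surely asymptotically constant graph neural networks. *NeurIPS*.

Akbari, A., Souza, A. H., Garg, V. (2026). The logical expressiveness of topological neural networks. arXiv:2604.19212.

Alon, N., Yuster, R., Zwick, U. (1995). Color-coding. *J. ACM* 42.

Avram, F., Taqqu, M. S. (1987). Noncentral limit theorems and Appell polynomials. *Ann. Probab.* 15.

Babai, L., Erdős, P., Selkow, S. M. (1980). Random graph isomorphism. *SIAM J. Comput.* 9.

Barak, B., Chou, C.-N., Lei, Z., Schramm, T., Sheng, Y. (2019). (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. *NeurIPS*.

Beineke, L. W., Pippert, R. E. (1969). The number of labeled $k$-dimensional trees. *J. Combin. Theory* 6.

Bodirsky, M., Fusy, É., Kang, M., Vigerske, S. (2007). Enumeration and asymptotic properties of unlabeled outerplanar graphs. *Electron. J. Combin.* 14.

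Bodnar, C., et al. (2021a). Weisfeiler and Lehman go topological: Message passing simplicial networks. *ICML*.

Bodnar, C., et al. (2021b). Weisfeiler and Lehman go cellular: CW networks. *NeurIPS*.

Conceição, P., et al. (2022). An application of neighbourhoods in digraphs to the classification of binary dynamics. *Network Neuroscience* 6.

Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

Dell, H., Grohe, M., Rattan, G. (2018). Lovász meets Weisfeiler and Leman. *ICALP*.

Drmota, M., Fusy, É., Kang, M., Kraus, V., Rué, J. (2011). Asymptotic study of subcritical graph classes. *SIAM J. Discrete Math.* 25.

Dvořák, Z. (2010). On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64.

Eitan, Y., et al. (2025). Topological blindspots: Understanding and extending topological deep learning through the lens of expressivity. *ICLR*.

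Hutchinson, M. F. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* 18.

Janson, S. (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. Amer. Math. Soc.* 111.

Jones, C., Pesenti, L. (2024). Fourier analysis of iterative algorithms. arXiv:2404.07881.

Lecha, M., Cavallo, A., Dominici, F., Levi, R., Del Bue, A., Isufi, E., Morerio, P., Battiloro, C. (2026). Directed semi-simplicial learning with applications to brain activity decoding. *ICLR*. arXiv:2505.17939.

Mao, C., Wu, Y., Xu, J., Yu, S. H. (2021). Testing network correlation efficiently via counting trees. arXiv:2110.11816.

Montanari, A., Wein, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

OEIS Foundation. Number of oriented trees with $n$ nodes. *The On-Line Encyclopedia of Integer Sequences*, A000238.

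Otter, R. (1948). The number of trees. *Ann. of Math.* 49.

Perfect, H. (1969). A generalization of Rado's theorem on independent transversals. *Proc. Cambridge Philos. Soc.* 66.

Rado, R. (1942). A theorem on independence relations. *Quart. J. Math.* 13.

Reimann, M. W., et al. (2017). Cliques of neurons bound into cavities provide a missing link between structure and function. *Front. Comput. Neurosci.* 11.

Rossi, E., et al. (2023). Edge directionality improves learning on heterophilic graphs. *Learning on Graphs Conference*.

Zhang, B., et al. (2024). Beyond Weisfeiler–Lehman: A quantitative framework for GNN expressiveness. *ICLR*.
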